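# Random warm starts: squaring the error is efficient, any higher power is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing warm start guarantees show that a variational quantum loss has measurable gradients near its minimum. Here we determine how much accuracy training can extract from such a start in the worst case. Suppose that every optimal parameter is known up to independent uniform noise of radius $r$. For a bounded observable the expected initial error is $O(\varepsilon)$, where $\varepsilon=4mr^2$ for $m$ uncorrelated Pauli rotations. For $\varepsilon=m^{-\alpha}$ and any fixed $\alpha,\gamma>0$, we prove that reaching error $\varepsilon^{2+\gamma}$ is NP-hard under randomized reductions. This holds even when the ansatz exactly prepares a unique ground state with unit gap. The exponent is optimal. For circuits with $M$ parameterized gates, arbitrary parameter sharing and $\varepsilon\le M^{-\alpha}$, a polynomial-time hybrid algorithm reaches error $O(\varepsilon^2\log^{12}M)$, with no assumption on the gap or the Hessian. We also construct a constant-depth $n$-qubit landscape on which gradient flow is trapped with high probability at every radius from $2^{-\Theta(\sqrt n)}$ to a small constant.

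## I. Introduction

Warm starts are a leading proposal for training variational quantum algorithms in the presence of barren plateaus [1]. Mhiri *et al.* [2] gave a general justification. They showed that curvature at one point forces an inverse-polynomial loss variance on a patch of radius $1/(\sqrt m\,\mathrm{poly}(n))$ around it. Their Corollary 1 applies this to an ansatz that approximates a gapped ground state. They read the resulting patch as a region of attraction, which polynomial precision in the parameters suffices to enter.

A variance bound shows that training can begin, but it says little about where training ends. Guarantees of the second kind have needed more structure. For iterative fidelity losses, Puig *et al.* [3] prove approximate convexity in a region whose size depends on the smallest eigenvalue of the Fisher information and on the convexity tolerance. Ref. [4] develops iterative warm starts for ground states. Qin [5] proves linear convergence from a low-energy start when the optimization runs over the whole unitary group.

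The known obstructions, in turn, do not assume a warm start. Global training is NP-hard [6], as is locating a local minimizer [7], and many landscapes are full of traps [8]. In classical oracle complexity one can hide a global minimum near the starting point [9], but that argument does not apply to an explicitly given circuit.

In this work we ask how far the guarantee of Ref. [2] can be strengthened towards convergence. We find that a random warm start with polynomially small error scale $\varepsilon$ can be improved efficiently to about $\varepsilon^2$. Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no higher power is achievable in general, even under the hypotheses of Corollary 1 of Ref. [2].

## II. Preliminaries

*Losses and circuits.* As in Ref. [2], we consider
$$
\mathcal L(\theta)=\mathrm{Tr}[U(\theta)\rho U^\dagger(\theta)O],\qquad
U(\theta)=V_Me^{-i\theta_{\mathcal S(M)}H_M}\cdots V_1e^{-i\theta_{\mathcal S(1)}H_1}.
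\tag{1}
$$
Here $\|O\|\le1$, the $V_l$ are fixed unitaries, and $\mathcal S$ assigns one of $m\le M$ parameters to each gate. The parameters are *uncorrelated* if each is used once.

Let $\omega(H)$ be the difference between the extreme eigenvalues of $H$. The maximal frequency of $\theta_j$ is $\omega_j=\sum_{\mathcal S(l)=j}\omega(H_l)$. Shifting by multiples of the identity, we take $\|H_l\|=\omega(H_l)/2$. The product rule then gives
$$
|\partial_{j_1}\cdots\partial_{j_k}\mathcal L|\le\omega_{j_1}\cdots\omega_{j_k}.
\tag{2}
$$

*Random warm starts.* Let $\mathcal V(\theta,r)$ be the hypercube of half-width $r$ centered at $\theta$, and $\mathcal D(\theta,r)$ the uniform distribution on it. A random warm start is a sample $\phi\sim\mathcal D(\theta^*,r)$, where $\theta^*$ is a global minimizer. Its *error scale* is
$$
\varepsilon=r^2\sum_{j=1}^m\omega_j^2 .
$$
Averaging over one coordinate at a time and using Eq. (2) gives $\mathbb E\mathcal L(\phi)-\mathcal L(\theta^*)\le\varepsilon/6$. For uncorrelated Pauli rotations, $\varepsilon=4mr^2$.

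*Efficient training.* An algorithm receives $r$, $\phi$, the numbers $\omega(H_l)$ and a description of Eq. (1). We assume that $\rho$, the gates, their inverses and the measurement of $O$ can be implemented efficiently. Each $H_l$ is given as a sum of Pauli strings.

The algorithm is *efficient* if it runs in quantum time polynomial in the description length and $1/\varepsilon$. It *achieves error $E$* if, for every global minimizer $\theta^*$, it returns with probability at least $1/2$ a point with $\mathcal L(\theta)-\mathcal L(\theta^*)\le E$. The output may lie outside the patch.

## III. Main results

### A. Overview of the analysis

Section III B explains why $\varepsilon^2$ is the natural scale. Section III C gives two lower bounds at this scale, a conditional one for all efficient algorithms and an unconditional one for gradient flow. Section III D treats two standard ansätze, and Section III E gives the matching algorithm.

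### B. Warm up: stationary points near a minimum

We start with an elementary inequality, in the spirit of the classical estimates for nonnegative smooth functions [10].

**Lemma 1.** *If $f\in C^4[0,2]$ satisfies $f(0)=f'(0)=0$ and $f(2)\ge0$, then*
$$f(1)\le f'(1)+\tfrac1{24}\max|f^{(4)}|.$$

*Proof.* The cubic matching $f$ and $f'$ at $0$ and $1$ takes the value $4(f'(1)-f(1))$ at $2$. By the Hermite remainder formula, $f(2)=4(f'(1)-f(1))+f^{(4)}(\xi)/6$ for some $\xi\in[0,2]$. ∎

Apply the lemma on the line from $\theta^*$ to a stationary point $\theta\in\mathcal V(\theta^*,r)$. For uncorrelated Pauli rotations, Eq. (2) gives
$$
\mathcal L(\theta)-\mathcal L(\theta^*)\le\frac{(2mr)^4}{24}=\frac{m^2\varepsilon^2}{24}.
\tag{3}
$$
Nearby traps therefore have an error of fourth order in $r$, while the initial error is of second order. The gain cannot simply be iterated, since lowering the loss need not bring the parameters closer to $\theta^*$.

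Two questions remain. The first is whether some algorithm can beat fourth order. The second is whether the factor $m^2$ can be removed, since it makes Eq. (3) worse than the initial error for $m^{-3/2}\ll r\ll m^{-1/2}$.

### C. General lower bounds on the final error

**Theorem 1** (Hardness beyond the square). *Fix $\alpha,\gamma>0$. Consider instances with the following properties:*

- *the input is $|0^n\rangle$ and $O=\mathbb 1-|0^n\rangle\langle0^n|$;*
- *the circuit consists of $m$ uncorrelated single-qubit Pauli rotations and fixed gates on at most four qubits;*
- *$\mathcal L(\theta^*)=0$, $\varepsilon=m^{-\alpha}$ and $\mathbb E\mathcal L(\phi)\in\Theta(\varepsilon)$.*

*(i) If an efficient algorithm achieves error $\varepsilon^{2+\gamma}$ on these instances, then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

*(ii) If one achieves error $\varepsilon^2/\ln^7m$, then 3-SAT formulas with $N$ literal occurrences can be decided in quantum time $2^{O(N^{6/7})}$.*

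By the sparsification lemma [11], the conclusion of (ii) contradicts the exponential time hypothesis for quantum algorithms. The proof, in Appendix A, is a classical randomized reduction.

These instances satisfy every hypothesis of Corollary 1 of Ref. [2]. The ground state is unique, the gap is one, the optimal fidelity is one, and the first generator has variance one in the input state. The patch certified there has radius $\Theta(m^{-1/2})$, so it contains ours for large $m$.

The reduction encodes a satisfying assignment in displacements slightly smaller than the noise. A warm start can then be simulated without knowing the assignment, while inconsistent choices still cost energy at fourth order.

*Characterizing the region of attraction.* The same mechanism obstructs gradient flow without any complexity assumption.

**Theorem 2** (Traps at every scale). *There are constants $c,r_0>0$ such that, for every $n=4J^2$, there is a depth-four circuit with input $|0^n\rangle$ and $n$ uncorrelated Pauli rotations, and a 4-local observable of norm one, with the following properties.*

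*(i) The observable has a unique ground state and gap $4/n$, and the circuit prepares this state exactly.*

*(ii) Let $\theta^*$ be any global minimizer and $r\in[2^{-J}r_0,r_0]$. With probability at least $1-e^{-cJ}$, the gradient flow from $\phi\sim\mathcal D(\theta^*,r)$ has error at least $cr^4/J$ at all times.*

The proof is in Appendix B. Corollary 1 of Ref. [2] again applies, and its variance bound is correct. However, within radius $r_0$, reliable convergence to the ground state requires precision $2^{-\Omega(\sqrt n)}$. A patch with guaranteed gradients can thus be superpolynomially wider than the true region of attraction.

### D. Applications to different architectures

The fourth-order barrier also occurs in two families studied in Ref. [2]. The *tensor product ansatz* applies $R_XR_ZR_X$ to each qubit. Each layer of the *hardware efficient ansatz* applies a ring of CZ gates, followed by $R_Z$ and $R_Y$ on each qubit. We take uncorrelated parameters and input $|0^n\rangle$.

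**Corollary 1.** *Fix $\beta>0$ and $0\le\nu<1$, and let $r=n^{-\beta}$. Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no efficient algorithm achieves error $2^{-18}r^4/n^6$ for all 3-local observables of norm at most one. This holds for the tensor product ansatz and for the hardware efficient ansatz with $\lceil n^\nu\rceil$ layers.*

Unlike Theorem 1, this corollary allows degenerate ground spaces and does not give the sharp dependence on $m$.

### E. A matching upper bound

**Theorem 3** (Squaring the error). *For every $\alpha>0$ there are constants $C,M_0$ and an efficient algorithm with the following property. Consider any loss as in Section II with $M\ge M_0$ and $\varepsilon\le M^{-\alpha}$. Let $\theta^*$ minimize $\mathcal L$ on $\mathcal V(\theta^*,4r)$. Given $\phi\sim\mathcal D(\theta^*,r)$, the algorithm returns with probability at least $1-2/M$ a point with*
$$
\mathcal L(\theta)-\mathcal L(\theta^*)\le C\varepsilon^2\log^{12}M .
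$$

The theorem allows spatial and time correlations. It needs no spectral gap or lower bound on the Hessian, and the ansatz need not contain the ground state.

Finding an arbitrary stationary point in the hypercube would not suffice. Appendix B shows that such a point can have constant error even when $\varepsilon\in O(1/m)$, because many small displacements can add coherently.

We exclude these directions with a convex trust region, computed from overlaps of states measured at $\phi$. A random displacement lies in this region with high probability. Inside it, the relevant fourth derivative is $O(\varepsilon^2\log^{12}M)$, so Lemma 1 applies without the factor $m^2$. The proof is in Appendix C.

## IV. Discussion

For $\varepsilon=m^{-\alpha}$ and uncorrelated Pauli rotations, Theorems 1 and 3 fix the optimal worst-case exponent at two, unless $\mathsf{NP}\subseteq\mathsf{BQP}$. Under the quantum exponential time hypothesis, they fix the optimal error at $\varepsilon^2$ up to powers of $\log m$. To guarantee a polynomially small error $E$ without training, one needs $r\sim E^{1/2}/\sqrt m$. Training relaxes this to $r\sim E^{1/4}/\sqrt m$, up to logarithms, and under that hypothesis no further.

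The hardness is a worst-case statement about the parameters of a fixed ansatz. It does not restrict phase estimation or methods that enlarge the circuit. The running time in Theorem 3 is a polynomial whose degree grows as $\alpha\to0$, and we make no claim that the algorithm is practical. We leave open the correct power of the logarithm, and whether ordinary gradient descent always reaches $\varepsilon^{2-o(1)}$ from a random warm start.

## Appendix A: Hardness of training from a warm start

We use Karp's graph of conflicting literal occurrences [12]. The simulation of the warm start is an instance of the noise flooding idea from cryptography.

### 1. Encoding a formula in product states

Take a formula with $N/3$ clauses of three literals each, and assign a qubit to each of the $N$ occurrences. Fix $0<t\le1$ and define two families of projectors.

- For each pair of complementary occurrences, take $|11\rangle\langle11|$ on their qubits.
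- For each clause, take the projector onto
$$
|\chi\rangle=\frac{t|000\rangle-|100\rangle-|010\rangle-|001\rangle}{\sqrt{3+t^2}} .
$$

There are at most $N^2$ projectors, and those within a family commute. Let $\Pi_1$ and $\Pi_2$ project onto the common kernels of the first and second family. For $a\in\mathbb R^N$, write $|a\rangle=\bigotimes_i(\cos a_i|0\rangle+\sin a_i|1\rangle)$.

**Lemma 2.** *(i) If the formula is satisfiable, some $|a^*\rangle$ is annihilated by all the projectors, where $a^*$ has $N/3$ entries equal to $\arctan t$ and the rest zero.*

*(ii) Suppose every projector has expectation at most $2^{-13}t^4$ in the state $\bigotimes_i(u_i|0\rangle+v_i|1\rangle)$. Then setting the literals with $|v_i|\ge t/9$ to true is consistent and satisfies the formula.*

*Proof.* For (i), give the angle $\arctan t$ to one true literal in each clause.

For (ii), two selected complementary occurrences would give an expectation of at least $(t/9)^4>2^{-13}t^4$. In a clause with no selected occurrence, $|u_1u_2u_3|\ge7/8$. The overlap with $|\chi\rangle$ then has modulus at least $(7t/8-t/3)/2>t/4$, which is also impossible. ∎

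Both inequalities have constant slack, so approximate values of $|v_i|$ suffice for the selection.

### 2. Proof of Theorem 1

*Step 1. The circuit.* Fix an integer $k\ge1$. To *test* a projector $P$, apply $(\mathbb 1-P)\otimes\mathbb 1+P\otimes X$, with the second factor acting on a fresh qubit in state $|0\rangle$. The circuit has three stages.

1. Apply $k$ rotations $e^{-i\theta Y}$ to each occurrence qubit $i$. Call the sum of their angles $a_i$.
2. Test every projector of the first family, then every projector of the second.
3. Apply $k$ further rotations $e^{+i\theta Y}$ to each occurrence qubit $i$, with angle sum $b_i$.

Thus $m=2Nk$, $\varepsilon=8Nkr^2\le1$, and
$$
\mathcal L=1-|\langle b|\Pi_2\Pi_1|a\rangle|^2 .
$$
Choose $t$ to be a power of two in $[r\sqrt k/(20N),\,r\sqrt k/(10N)]$. All fixed gates then have rational entries. If the formula is satisfiable, every $\theta$ with $a=b=a^*$ has zero loss.

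*Step 2. Small loss reveals an assignment.* By Pythagoras,
$$
\|(\mathbb 1-\Pi_1)|a\rangle\|^2+\|(\mathbb 1-\Pi_2)\Pi_1|a\rangle\|^2=1-\|\Pi_2\Pi_1|a\rangle\|^2\le\mathcal L .
\tag{A1}
$$
The triangle inequality gives $\|(\mathbb 1-\Pi_2)|a\rangle\|^2\le2\mathcal L$. Hence every projector has expectation at most $2\mathcal L$ in $|a\rangle$. Since $2^{-38}\varepsilon^2/N^6\le2^{-14}t^4$, Lemma 2 extracts a satisfying assignment from any $\theta\in\mathbb R^m$ with
$$
\mathcal L(\theta)\le2^{-38}\varepsilon^2/N^6 .
\tag{A2}
$$

*Step 3. The initial error is $\Theta(\varepsilon)$.* By Eq. (A1), $\Pi_2\Pi_1|a\rangle$ is within $\sqrt{2\mathcal L}$ of $|a\rangle$. Its component orthogonal to $|b\rangle$ has norm at most $\sqrt{\mathcal L}$. Therefore
$$
1-\prod_i\cos^2(a_i-b_i)=1-|\langle b|a\rangle|^2\le6\mathcal L.
$$
In particular, $a\equiv b\pmod\pi$ at any zero of $\mathcal L$. Averaging around such a zero gives
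$$
6\,\mathbb E\mathcal L(\phi)\ge1-\left[\frac12+\frac12\left(\frac{\sin2r}{2r}\right)^{2k}\right]^N\in\Omega(\varepsilon).
$$

*Step 4. Simulating the warm start.* The rotations form $2N$ groups of size $k$. For target sums $\tau\in\mathbb R^{2N}$, define a distribution $\mu_\tau$ as follows. In each group, draw the first $k-1$ angles uniformly from $[-100m,100m]$, and choose the last to give the target sum. Then add noise $\delta\sim\mathcal D(0,r)$.

For $\tau^*=(a^*,a^*)$, the law $\mu_{\tau^*}$ is a mixture of random warm starts around global minimizers. The law $\mu_0$ can be sampled without knowing $a^*$. We show that the two are close.

A sample is determined by its group sums and the first $k-1$ entries of each group. Conditioned on $\delta$, these entries are within total variation $mr/(200m)\le1/200$ of their original uniform law. Up to this error, they are independent of the group sums and of $\tau$.

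The noise in a group sum has a symmetric log-concave density with standard deviation $r\sqrt{k/3}$. A log-concave density on $\mathbb R$ is bounded by the inverse of its standard deviation [13]. Shifting a symmetric unimodal density by $s$ changes it in total variation by at most $|s|$ times its maximum. Only $2N/3$ entries of $\tau^*$ are nonzero, and each is at most $t$. Hence
$$
d_{\rm TV}(\mu_{\tau^*},\mu_0)\le\frac1{100}+\frac{2N}{3}\cdot\frac{\sqrt3\,t}{r\sqrt k}<\frac16 .
$$

*Step 5. The reduction.* Suppose an algorithm achieves the error in Eq. (A2). Run it, with its time bound enforced, on a sample from $\mu_0$. Round the output using Lemma 2 and check the assignment. For a satisfiable formula this succeeds with probability at least $1/3$. For an unsatisfiable formula it never succeeds.

For (i), take $k$ polynomial in $N$ and large enough that $m^{\alpha\gamma}\ge2^{38}N^6$. Then error $\varepsilon^{2+\gamma}$ implies Eq. (A2), and the reduction runs in polynomial time.

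For (ii), take $k=\lceil\exp(64N^{6/7})\rceil$. Then $\ln^7m\ge2^{38}N^6$, and the running time is $\mathrm{poly}(m)=2^{O(N^{6/7})}$. ∎

Appending idle qubits makes $m\le n$ in both cases, if desired.

### 3. Proof of Corollary 1

Let $O$ be the average of the projectors, with $t$ a power of two in $[r/(2N),r/N]$. For the hardware efficient ansatz with $L=\lceil n^\nu\rceil$ layers, place the occurrence qubits at mutual distance at least $2L+1$. This is possible with $n$ polynomial in $N$.

The backward light cones of these qubits are disjoint. Their joint state is therefore a product state, and so a mixture of pure product states. If the formula is unsatisfiable, Lemma 2 gives, for all $\theta$,
$$
\mathcal L(\theta)\ge2^{-13}t^4/N^2\ge2^{-17}r^4/n^6 .
$$

If it is satisfiable, put $a^*$ in the final $R_Y$ layer and set all other angles to zero. This is a minimizer $\theta^*$ with zero loss, and
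$$
d_{\rm TV}\big(\mathcal D(\theta^*,r),\mathcal D(0,r)\big)\le\frac{\|\theta^*\|_1}{2r}\le\frac16 .
$$
Run the algorithm on a sample from $\mathcal D(0,r)$ and estimate the loss of its output to inverse-polynomial accuracy. A constant number of repetitions decides the formula.

For the tensor product ansatz, use the final $R_X$ layer and conjugate $O$ by $\mathrm{diag}(1,-i)$ on each qubit. ∎

## Appendix B: Traps at every scale

### 1. Proof of Theorem 2

*Step 1. A four-qubit block.* Use two data qubits and two test qubits. For small $t>0$, define the unit vectors
$$
|\xi\rangle\propto|11\rangle+\tfrac{it}{4}|01\rangle,\qquad
|\chi\rangle\propto t|00\rangle-|10\rangle-|01\rangle .
$$
As in Appendix A, rotate the data qubits by $a=(a_1,a_2)$, test the projectors $P_\xi$ and $P_\chi$ onto these vectors, and rotate back by $b=(b_1,b_2)$. The observable $\mathbb 1-|0^4\rangle\langle0^4|$ gives the loss
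$$
\ell=1-|\langle b|(\mathbb 1-P_\chi)(\mathbb 1-P_\xi)|a\rangle|^2 .
$$
This vanishes exactly when $\langle\xi|a\rangle=\langle\chi|a\rangle=0$ and $|b\rangle=\pm|a\rangle$. Equivalently, $a\equiv b\equiv(\arctan t,0)\pmod\pi$. By periodicity it suffices to consider this one minimizer.

*Step 2. Expanding the loss.* The function $\ell$ is analytic in $(a,b,t)$ near zero. Conjugation by $Z\otimes Z$ shows that it is even under simultaneous negation of these variables. Writing $(a,b)=ty$, we obtain
$$
\ell=t^2Q(y)+t^4P(y)+O(t^6)
$$
for polynomials $Q$ and $P$. The expansion holds uniformly on bounded sets, and can be differentiated in $y$. Expanding to second order gives
$$
2Q(y)=(1-y_1-y_2)^2+(1-y_3-y_4)^2+(y_1-y_2-y_3+y_4)^2 .
$$
The zeros of $Q$ form the line $\bar y(x)=(1-x,x,1-x,x)$. On this line, $\langle\chi|a\rangle=O(t^3)$ and $\langle\xi|a\rangle=t^2x(1-x-i/4)+O(t^4)$. Hence
$$
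p(x):=P(\bar y(x))=2x^2\left[(1-x)^2+\tfrac1{16}\right].
$$
Note that $p'(3/4)=-3/16$ and $p'(2)>0$, and that $p\ge9/128$ on $[3/4,2]$.

*Step 3. Trapping one block.* Write $y=\bar y(x)+z$, with $z$ orthogonal to $(-1,1,-1,1)$. While $x\in[3/4,2]$ and $|z|\le1$, gradient flow takes the form
$$
\dot z=-\mathsf Az+O(t^2),\qquad
\dot x=-\tfrac{t^2}{4}\left[p'(x)+O(|z|+t^2)\right].
$$
Here $\mathsf A$ is the Hessian of $Q$ restricted to the $z$ space, a fixed positive definite matrix.

Call a start *bad* if its displacement from the minimizer, divided by $t$, lies in
$$
[-1,-\tfrac45]\times[\tfrac45,1]\times[-1,-\tfrac45]\times[\tfrac45,1].
$$
For a bad start, $x$ is within $O(t^2)$ of $[4/5,1]$ and $|z|\le1/2$. At time $s$ we then have $|z|\le e^{-\lambda s}/2+O(t^2)$, for a constant $\lambda>0$.

Take $t$ below a sufficiently small constant $r_0$. Up to time $1/t$, the coordinate $x$ moves by $O(t)$ and remains in $(3/4,2)$. Afterwards $|z|=O(t^2)$, so $\dot x>0$ at $x=3/4$ and $\dot x<0$ at $x=2$. The flow therefore never leaves this interval.

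From time $1/t$ onward, $\ell\ge t^4(9/128-O(t^2))\ge t^4/16$. Since $\ell$ decreases along the flow, the bound also holds at earlier times.

*Step 4. Combining scales.* For each $j=1,\dots,J$, take $J$ blocks with $t=2^{-j}r_0$. Let $O$ be the average of the $J^2$ block observables. This gives (i). The blocks evolve independently under gradient flow, up to a common rescaling of time.

Given $r$, choose the scale with $t\le r\le2t$. Each of its $J$ blocks has a bad start with probability at least $20^{-4}$, independently. By the Chernoff bound, a constant fraction of them are bad, except with probability $e^{-cJ}$. These blocks contribute at least $cr^4/J$ to the loss at all times. ∎

### 2. Stationary points in the hypercube

Fix $t=r_0$ in one block. A trapped trajectory is bounded, so it has a stationary limit point with $\ell\ge t^4/16$. Replace each rotation by $k$ consecutive rotations and split the angles equally. This gives a stationary point with constant error at distance $r\in O(1/k)$, in every coordinate, from a minimizer. Here $m=4k$ and $\varepsilon\in O(1/m)$, as claimed in Section III E.

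## Appendix C: Proof of Theorem 3

The overlaps used below resemble those of quantum subspace expansions [14]. The dyadic estimate in Step 3 adapts a standard argument from Young integration and rough paths [15]. Step 5 is the nonconvex Frank–Wolfe method [16].

*Step 0. Notation.* Append gates with zero generators so that $M$ is a power of two, and replace $\alpha$ by $\alpha/2$. Let $|\psi\rangle$ purify $\rho$. Use coordinates $\theta=\phi+rz$. The minimizer has a coordinate $z^*$ that is uniform on $[-1,1]^m$, and $\phi=\theta^*-rz^*$.

Let $W_l$ be the part of $U(\phi)$ that precedes rotation $l$. Define
$$
g_l=r\|H_l\|,\qquad h_l=W_l^\dagger H_lW_l/\|H_l\|,
$$
with $h_l=0$ if $H_l=0$. Then
$$
U(\phi+rz)=U(\phi)\,e^{-iz_{\mathcal S(M)}g_Mh_M}\cdots e^{-iz_{\mathcal S(1)}g_1h_1},
\tag{C1}
$$
and Cauchy–Schwarz gives $2\sum_lg_l\le\sqrt{m\varepsilon}\le\sqrt M$.

There are fewer than $2M$ dyadic intervals $I\subseteq\{1,\dots,M\}$, arranged in $D=1+\log_2M$ levels. For each, set
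$$
X_I(z)=\sum_{l\in I}z_{\mathcal S(l)}g_lh_l,\qquad
\beta_{I,j}=\sum_{l\in I:\,\mathcal S(l)=j}g_l,\qquad
\sigma_I^2=\sum_j\beta_{I,j}^2 .
$$
We have $\sigma_I\le\sqrt\varepsilon/2$. For disjoint subintervals $J$ of $I$, we also have $\sum_J\sigma_J^2\le\sigma_I^2$.

*Step 1. The trust region.* Put $K=4+\lceil10/\alpha\rceil$. For $k\le K$, let $\mathcal F_k$ have an orthonormal basis $e_w$ indexed by the words of length at most $k$ in the letters $1,\dots,M$. Write
$$
d=\dim\mathcal F_K\le(M+1)^K,\qquad q=\lceil\log_2(Md)\rceil .
$$
For $w=l_1\cdots l_k$, let $h_w=h_{l_1}\cdots h_{l_k}$. Define linear maps by
$$
Be_w=h_w|\psi\rangle,\qquad
\widehat X_I(z)e_w=\sum_{l\in I}z_{\mathcal S(l)}g_l\,e_{lw}.
$$
For $v\in\mathcal F_{K-1}$ they satisfy
$$
B\widehat X_I(z)v=X_I(z)Bv,\qquad
\|\widehat X_I(z)v\|\le\|z\|_\infty\sigma_I\|v\| .
\tag{C2}
$$

The entries of $B^\dagger B$ are $\mathrm{Tr}[\rho h_w^\dagger h_{w'}]$. Since $K$ is constant, they can be estimated efficiently by expanding in Pauli strings and using Hadamard tests. Estimate the matrix to operator-norm error at most one and add $2\cdot\mathbb 1$. This gives a known Hermitian matrix $G$ with
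$$
B^\dagger B+\mathbb 1\preceq G\preceq B^\dagger B+3\cdot\mathbb 1 .
\tag{C3}
$$
Write $\|v\|_G^2=v^\dagger Gv$. Then $\|Bv\|\le\|v\|_G$, and the empty word has $\|e_\emptyset\|_G\le2$.

For $z\in\mathbb C^m$, let $\|z\|_*$ be the smallest nonnegative number such that
$$
\|\widehat X_I(z)v\|_G\le\|z\|_*\,\sigma_I\|v\|_G
$$
for all dyadic $I$ and all $v\in\mathcal F_{K-1}$. This is a seminorm. The trust region is the convex set
$$
\mathcal T=\{z\in[-1,1]^m:\|z\|_*\le5q\}.
$$

Set $\Lambda=2q+2K$ and $\eta=70qD^2\sqrt\varepsilon$. Choose $M_0$ large enough that $\Lambda\sqrt\varepsilon\le1$ and $\eta\le M^{-\alpha/4}\le1/2$.

*Step 2. The trust region contains the minimizer.* The operators $h_l$ depend on $z^*$ through $\phi$, so $X_I(z^*)$ is not a sum of independent terms. Nevertheless, we claim that for all $I$ and all $|w|\le K$,
$$
\mathbb E\|X_I(z^*)^qh_w|\psi\rangle\|^2\le(2q\sigma_I)^{2q}.
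\tag{C4}
$$

Write $X_I(z)=\sum_jz_jX_{I,j}$. The left side of Eq. (C4) is a sum, over tuples $(j_1,\dots,j_{2q})$, of the terms
$$
\mathbb E\big[z^*_{j_1}\cdots z^*_{j_{2q}}\Phi(z^*)\big],\qquad
\Phi=\langle\psi|h_w^\dagger X_{I,j_1}\cdots X_{I,j_{2q}}h_w|\psi\rangle .
$$
The function $\Phi$ is a combination, with total weight $\prod_i\beta_{I,j_i}$, of expectations of products of at most $\Lambda$ operators $h_l$. Differentiating one $h_l$ in $z_j^*$ inserts generators of total norm at most $r\omega_j$. So, for any set $R$ of distinct indices, the mixed derivative obeys
$$
|\partial_R\Phi|\le\prod_i\beta_{I,j_i}\prod_{j\in R}\Lambda r\omega_j .
\tag{C5}
$$

Take $R$ to be the set of indices that occur exactly once in the tuple. For $j\in R$, replacing $\Phi$ by $\Phi-\Phi|_{z^*_j=0}$ leaves the term unchanged, because $z_j^*$ has mean zero. Make this replacement for every $j\in R$. The resulting iterated difference is at most $\sup|\partial_R\Phi|$ in modulus, so Eq. (C5) bounds the term.

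Now group the tuples according to which positions carry equal indices. There are at most $(2q)^{2q}$ such partitions. A block of size $s\ge2$ contributes a factor of at most $\sum_j\beta_{I,j}^s\le\sigma_I^s$. A singleton contributes at most
$$
\Lambda\sum_j\beta_{I,j}\,r\omega_j\le\Lambda\sqrt\varepsilon\,\sigma_I\le\sigma_I .
$$
This proves Eq. (C4).

Intervals with $\sigma_I=0$ impose no constraint. For the others, put $\lambda_I=4q\sigma_I$. By Markov's inequality and a union bound, the Frobenius norms satisfy
$$
\|X_I(z^*)^qB\|_F\le\lambda_I^q\quad\text{for all }I,
$$
except with probability $2Md\,4^{-q}\le1/M$.

Apply the scalar inequality $x^2\le\lambda^2+\lambda^{2-2q}x^{2q}$ to the Hermitian operator $X_I(z^*)$. On the event above, it gives
$$
\|X_I(z^*)Bv\|^2\le\lambda_I^2\big(\|Bv\|^2+\|v\|^2\big)\le\lambda_I^2\|v\|_G^2 .
$$
Equations (C2) and (C3) then yield
$$
\|\widehat X_I(z^*)v\|_G^2\le(16q^2+3)\sigma_I^2\|v\|_G^2.
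$$
Thus $z^*\in\mathcal T$ for every $G$ satisfying Eq. (C3).

*Step 3. Bounding the Dyson terms.* For $t\in(l-1,l]$, let $H(t)=z_{\mathcal S(l)}g_lh_l$. For a time interval $I$, define
$$
A_k(I)=\int_{t_1<\dots<t_k,\ t_i\in I}H(t_k)\cdots H(t_1)\,dt_1\cdots dt_k,\qquad A_0=\mathbb 1 .
$$
Let $\widehat A_k(I):\mathcal F_{K-k}\to\mathcal F_K$ be the same integral with $h_l$ replaced by the map $e_w\mapsto e_{lw}$. Then $B\widehat A_k=A_kB$. Operator norms of hatted maps are taken with respect to $\|\cdot\|_G$.

For dyadic $I$ and $1\le k\le K$, we claim that
$$
\|\widehat A_k(I)\|\le c_k(\sigma_I\|z\|_*)^k,\qquad
c_1=1,\quad c_k=D\sum_{i=1}^{k-1}c_ic_{k-i}.
\tag{C6}
$$
The case $k=1$ is the definition of $\|z\|_*$. For $k\ge2$, sort the integration points by the smallest dyadic interval $J$ that contains all of them. With $J_-$ and $J_+$ its earlier and later halves,
$$
\widehat A_k(I)=\sum_{l\in I}\frac{\widehat X_{\{l\}}^k}{k!}
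+\sum_{\substack{J\subseteq I\text{ dyadic}\\|J|\ge2}}\ \sum_{i=1}^{k-1}\widehat A_{k-i}(J_+)\widehat A_i(J_-).
$$
By induction on $k$, each $J$, including the singletons, contributes at most $(c_k/D)(\sigma_J\|z\|_*)^k$. On each of the $D$ levels, $\sum_J\sigma_J^k\le\sigma_I^k$. This proves Eq. (C6). The ratios $c_k/D^{k-1}$ are Catalan numbers, so $c_k\le(4D)^k$.

Any interval $[0,t]$ splits into at most $D$ pieces, each of which is dyadic or part of a single gate. Part of a gate obeys the bound for the whole gate. There are at most $D^k$ ways to distribute $k$ ordered points among the pieces. Applying the result to $e_\emptyset$ gives, for all $z\in\mathbb C^m$ and $k\le K$,
$$
\|A_k([0,t])|\psi\rangle\|\le2\big(2D^2\sqrt\varepsilon\,\|z\|_*\big)^k .
\tag{C7}
$$

*Step 4. The fourth derivative.* Assume $z^*\in\mathcal T$. Take any $z\in\mathcal T$ and set $y(s)=(1-s)z^*+sz$. In this step, $H$ and $A_k$ are evaluated at $y(s)$.

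For complex $|s|\le3$ we have $\|y(s)\|_*\le35q$, so Eq. (C7) is at most $2\eta^k$. The vector $A_k([0,t])|\psi\rangle$ is a polynomial in $s$ of degree at most $k$. By Cauchy's estimate, its $j$th derivative on $[0,2]$ has norm at most $2\,j!\,\eta^k$. That derivative vanishes if $j>k$.

For real $s$, let $\mathcal U(M,t)$ be the unitary propagator of $H$ from time $t$ to time $M$. By Eq. (C1) and Duhamel's formula, the state $|\Psi(s)\rangle=U^\dagger(\phi)U(\phi+ry(s))|\psi\rangle$ equals
$$
\sum_{k=0}^K(-i)^kA_k([0,M])|\psi\rangle+(-i)^{K+1}\int_0^M\mathcal U(M,t)H(t)A_K([0,t])|\psi\rangle\,dt .
$$
Let $s\in[0,2]$ and $0\le j\le4$. The $j$th derivative of the sum has norm at most $4\,j!\,\eta^j$. For the integral, use
$$
\|\partial_s^j\mathcal U\|\le M^{j/2},\qquad
\int_0^M\big(\|H\|+\|\partial_sH\|\big)dt\le3\sqrt M,\qquad
\partial_s^2H=0 .
$$
By the product rule, its derivatives up to order four are $O(M^{5/2}\eta^K)$. This is $O(\eta^4)$ by the choice of $K$. Hence $\|\partial_s^j\Psi\|\in O(\eta^j)$.

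It follows that $f(s)=\mathcal L(\phi+ry(s))-\mathcal L(\theta^*)$ satisfies $|f^{(4)}|\in O(\eta^4)$ on $[0,2]$. For real $|s|\le2$, the point $\phi+ry(s)$ lies in $\mathcal V(\theta^*,4r)$. Thus $f(0)=f'(0)=0$ and $f(2)\ge0$. Lemma 1 now gives
$$
\mathcal L(\phi+rz)-\mathcal L(\theta^*)\le\Gamma(z)+O(\eta^4),
\tag{C8}
$$
where
$$
\Gamma(z)=\max_{z'\in\mathcal T}\nabla_z\mathcal L(\phi+rz)\cdot(z-z')\ge f'(1).
$$

*Step 5. Finding a point with small $\Gamma$.* The set $\mathcal T$ is cut out of $[-1,1]^m$ by fewer than $2M$ operator-norm constraints. Each concerns an explicit matrix of size at most $d$ that is linear in $z$. By Eqs. (C2) and (C3), $\mathcal T$ contains the cube of half-width $(d+3)^{-1/2}$ around zero. The ellipsoid method therefore optimizes linear functions over $\mathcal T$ to inverse-polynomial accuracy in polynomial time [17].

Start at $z=0$ and repeat the following.

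1. Estimate $\nabla_z\mathcal L$ to $\ell_1$ error $\varepsilon^2/4$, using finite differences and Eq. (2).
2. Find $z'\in\mathcal T$ that maximizes the estimated value of $\nabla_z\mathcal L\cdot(z-z')$, up to error $\varepsilon^2/2$.
3. If this value is at most $2\varepsilon^2$, stop. Otherwise replace $z$ by $z+\frac{\varepsilon^2}{4M}(z'-z)$.

When a step is taken, the true derivative along $z'-z$ is at most $-\varepsilon^2$. By Eq. (2), the second derivative along that direction is at most $4m\varepsilon\le4M$. Each step therefore lowers the loss by at least $\varepsilon^4/(8M)$, and there are at most $16M/\varepsilon^4$ steps. At termination, $\Gamma(z)\le3\varepsilon^2$.

Polynomially many measurements make all the estimates, including Eq. (C3), correct with probability at least $1-1/M$. Together with Step 2 and Eq. (C8), the output has error at most
$$
3\varepsilon^2+O(q^4D^8\varepsilon^2)\le C\varepsilon^2\log^{12}M
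$$
with probability at least $1-2/M$. ∎
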